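\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The Approximation Threshold of Multi-Link Channel Allocation: When Seven Arms Become Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-Link Operation (MLO) lets a WiFi 7 station contend on any nonempty subset of three bands, so a network of $N$ stations has $7^N$ channel allocations. Recent work searches this space with bandit algorithms, aiming at near-optimal throughput under the product-form model of carrier sensing. This paper determines how close to the optimum an efficient algorithm can get. We consider geometric networks with a bounded number of sites per unit area, any number of interchangeable stations per site, arbitrary access intensities, and interference-dependent rates. If every station must keep a link on at least one of $C\ge2$ channels, the approximation threshold is exactly $1-1/C$, which is $2/3$ for tri-band MLO. Every smaller ratio is achievable in polynomial time. Every larger ratio is NP-hard, even in the plane with identical channels, unit rates and unit access intensities. Allowing an eighth, idle configuration raises the threshold to $1$. We give a polynomial-time algorithm that learns a $(1-\epsilon)$-optimal allocation from $O(S^2)$ noisy measurements of the total throughput, where $S\le N$ is the number of sites, and this order is optimal. The algorithm needs neither the carrier-sensing graphs nor any decay of correlations. Idling only an $\epsilon$ fraction of the stations already removes the $2/3$ barrier.
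\end{abstract}

\section{Introduction}
WiFi networks share the spectrum through Carrier Sense Multiple Access (CSMA). The throughput of a STAtion (STA) depends on which neighbors contend for its channel and, through those neighbors, on the whole network. The Multi-Link Operation (MLO) of IEEE 802.11be lets each STA contend in several bands at once. A coordinator must therefore decide which links each STA should use.

Lian, Tong, Zhang and Fu \cite{lian} formulated this decision as a Multi-Armed Bandit (MAB) problem under the Ideal CSMA Network (ICN) model. Each STA has seven configurations, namely the nonempty subsets of three bands. Their algorithm combines Best-Arm Identification (BAI) with tree search and a language-model initialization. Its goal is an $\epsilon$-optimal allocation at a cost governed by the number $N$ of STAs rather than by the $7^N$ arms. However, their analysis does not use the CSMA structure of the rewards, and without structure the required number of samples is linear in the number of arms \cite{mt}. This leaves a basic question open: does CSMA have enough structure to make near-optimal channel allocation efficient?

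Geometry suggests a positive answer. Many problems in the plane can be approximated by cutting the instance into small cells and solving each cell separately \cite{hm,baker}. CSMA throughput resists the usual argument, because its stationary distribution can have long-range order. Changing one site can change the throughput of a constant fraction of the network, so even a thin cut can be expensive.

This paper shows that the answer depends on whether a STA may be left idle. By switching links off, a coordinator can reproduce inside each cell the boundary conditions that the rest of the network would have created. If every STA must keep a link, a STA removed from one channel has to contend on another, where it can destroy the long-range order. We prove that in the worst case no efficient algorithm does substantially better than giving up an entire channel.

Our contributions, for the networks defined in Section~\ref{SecSM}, are the following.
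\begin{itemize}
\item When STAs may be idle, we give a polynomial-time approximation scheme for the exact ICN throughput at all access intensities. It can be run from aggregate bandit feedback, with a number of measurements of optimal order in the number of sites (Theorem~\ref{ThmIdle}).
\item We approximate the whole time-sharing throughput region by a linear program of polynomial size. This handles max-min and proportional fairness (Theorem~\ref{ThmFair}).
\item When no STA may be idle, we achieve the ratio $1-1/C-\epsilon$ with $C$ channels. We achieve $1-\epsilon$ if at most $\epsilon N$ STAs may be idle (Theorem~\ref{ThmCover}).
\item We prove that, without idle STAs, the ratio $1-1/C+\epsilon$ is NP-hard to achieve. Unless $\mathrm{NP}=\mathrm{RP}$, it is also out of reach for polynomial-time learners with exact throughput feedback (Theorem~\ref{ThmHard}).
\end{itemize}

Section~\ref{SecRW} discusses earlier work. Sections~\ref{SecSM} and~\ref{SecPF} define the model and the problems. Section~\ref{SecAlg} gives the algorithm, Section~\ref{SecThr} establishes the threshold, and Section~\ref{SecCon} concludes. The appendices contain the proofs of the theorems.

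\section{Related Work}\label{SecRW}
The product-form model of CSMA goes back to \cite{boorstyn} and was developed for WiFi in \cite{liew}. Jiang and Walrand \cite{jw} showed that adapting the access intensities approaches the performance of optimal scheduling. In channel allocation the intensities are given and cannot be increased, so optimal scheduling is not an attainable benchmark.

Several works study channel allocation under this model. Panda and Kumar \cite{pk} proposed a cell-level model and algorithms that reach equilibrium assignments. Markov approximation \cite{markov} samples near-optimal assignments from a Markov chain, but has no general polynomial bound on its convergence time. Busson, Marin and Watrigant \cite{bmw} studied starvation-free assignments in the limit of infinite intensity. Cheung et al.\ \cite{cheung} proved hardness results for other formulations of WLAN throughput maximization. To our knowledge, neither an approximation scheme nor a tight approximation threshold was known for ICN throughput.

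Our partition of space is the shifting technique of Hochbaum and Maass \cite{hm} and Baker \cite{baker}. Shah and Shin \cite{ss} used related partitions to obtain low-delay queue-based CSMA. The closest work in method is that of Goldberg, Jerrum and McQuillan \cite{gjm} on the planar hard-core model, whose distribution is the ICN distribution. They used shifting to approximate the logarithm of the partition function. They also used long-range order to prove that the partition function itself is hard to approximate. In their setting, deleting a vertex changes the logarithm by a bounded amount. Throughput has no such stability.

Other works optimize over interventions in a Gibbs distribution. Chen and Mossel \cite{cm} solved bounded-budget influence maximization in Ising models under correlation decay and proved hardness beyond that regime. Vasilyev, Maier and Seifert \cite{vms} proved NP-hardness of assortment optimization under the Ising model and proposed heuristics. Our algorithms apply on both sides of any phase transition.

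\begin{table}[t]
\centering
\caption{Main Notations}
\begin{tabular}{cl}
\hline
Notation & Description\\
\hline
$N$, $S$, $C$ & Numbers of STAs, sites and channels\\
$m_s$, $m$ & Number of STAs at site $s$, and its maximum\\
$D$ & Bound on the number of sites per unit cube\\
$G_c$ & Carrier-sensing graph of channel $c$\\
$x_{s,c}$ & Number of STAs of site $s$ that use channel $c$\\
$\Th_s(a)$, $\Th(a)$ & Site and network throughput of allocation $a$\\
$\OPT$, $\OPT^+$ & Optimum with and without idle STAs\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{SecSM}
We consider $N$ saturated STAs and $C$ orthogonal channels. The STAs are grouped into $S$ \emph{sites}. Site $s$ has a position $p_s\in\mathbb{R}^d$ and contains $m_s$ STAs. These STAs sense one another and have the same neighbors, access intensities and rates. A site may be a single STA, a crowd in one room, or a cell as in \cite{pk}.

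Distances are measured in the maximum norm. Every half-open unit cube contains at most $D$ sites. There is no bound on $m=\max_s m_s$, so the density of STAs is unrestricted.

\subsection{Multi-Link Operation}
A \emph{configuration} is the set of channels that a STA uses. The family $\mathcal{L}$ of feasible configurations contains every singleton and is closed under taking subsets. This includes single-link operation and any limit on the number of links. We speak of \emph{full MLO} when $\mathcal{L}$ contains all subsets of the channels.

An \emph{allocation} $a$ gives each STA a configuration in $\mathcal{L}$. We write $x_{s,c}$ for the number of STAs of site $s$ that use channel $c$. A STA with the empty configuration is \emph{idle}. As in \cite{lian}, devices use the simultaneous transmit and receive mode, so the channels operate independently.

\subsection{Carrier-Sensing Graph}
Each channel $c$ has a fixed graph $G_c$ on the sites. Adjacent sites cannot transmit on $c$ at the same time. We take the maximum sensing range as the unit of length, so every edge has length at most $1$. The graphs are otherwise arbitrary, which allows for walls and shadowing.

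\subsection{Signal Model}
When the set $I$ of sites is active on channel $c$, a site $s\in I$ has mean rate $r_{s,c}(I)\ge0$. For distinct $s,u\in I$, we assume
\begin{equation}\label{Rate}
(1-\phi_{su})\,r_{s,c}(I\setminus\{u\})\le r_{s,c}(I)\le r_{s,c}(I\setminus\{u\}),
\end{equation}
where $\phi_{su}=\min\{1,A\|p_s-p_u\|^{-\alpha}\}$ for constants $A>0$ and $\alpha>d$.

Constant rates satisfy \eqref{Rate}. So does rate adaptation under Rayleigh fading, as used in \cite{lian}. Suppose that the rate increases by $R_j$ when the signal-to-interference-plus-noise ratio passes the threshold $\theta_j$. Let $\beta_{us}$ be the mean power that the receiver of $s$ gets from $u$, divided by the noise power. Then
\[
r_{s,c}(I)=\sum_j R_j e^{-\theta_j/\beta_{ss}}\prod_{u\in I\setminus\{s\}}\frac{1}{1+\theta_j\beta_{us}/\beta_{ss}}.
\]
Hence \eqref{Rate} holds if $\beta_{us}/\beta_{ss}=O(\|p_s-p_u\|^{-\alpha})$ beyond a fixed distance.

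\subsection{Throughput Calculation}
Let $\rho_{s,c}>0$ be the access intensity of a STA of site $s$ on channel $c$. In the ICN model \cite{liew,jw}, the set $I_c$ of active sites is an independent set of $G_c$ with distribution
\begin{equation}\label{Gibbs}
\mathbb{P}(I_c=I)\propto\prod_{s\in I}\rho_{s,c}\,x_{s,c}.
\end{equation}
We call this product the \emph{weight} of the state $I$. The throughputs are
\[
\Th_s(a)=\sum_{c=1}^C\E\big[r_{s,c}(I_c)\one\{s\in I_c\}\big],\qquad \Th(a)=\sum_s\Th_s(a).
\]

\section{Problem Formulation}\label{SecPF}
\subsection{The Combinatorial Optimization Problem}
An allocation is \emph{covering} if no STA is idle. Define
\[
\OPT=\max_a\Th(a),\qquad \OPT^+=\max_{a\text{ covering}}\Th(a).
\]
The $7^N$ arms of \cite{lian} are the covering allocations under full MLO with $C=3$.

The constants $C,d,D,A,\alpha$ and the accuracy $\epsilon\in(0,1)$ are fixed throughout, and $O(\cdot)$ hides dependence on them. The input size counts every STA. A network is \emph{known} if its graphs and intensities are given and its rates can be evaluated in polynomial time. The \emph{approximation threshold} of a problem is the supremum of the ratios that are achievable in polynomial time for every fixed choice of $d,D,A,\alpha$.

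\subsection{The Multi-Armed Bandit Problem}
In the MAB problem, the coordinator knows the constants and the positions and sizes of the sites. It does not know the graphs, intensities or rates. In slot $t$ it plays an allocation $a_t$ and observes only
\[
Y_t=\Th(a_t)+\xi_t.
\]
The noise is drawn afresh from a zero-mean distribution that depends only on $a_t$. It satisfies $\E e^{\lambda\xi_t}\le e^{\lambda^2\OPT^2/2}$ for all real $\lambda$. Thus the noise may be as large as the optimal throughput, as with the normalized rewards of \cite{lian}.

\section{The Corridor-BAI Algorithm}\label{SecAlg}
We first show that part of a network can be switched off without harming the rest. We then use this fact to split the network into cells that are explored in parallel.

\subsection{Switching Sites Off}
\begin{lemma}\label{LemOff}
Let $a$ be an allocation and $U$ a set of sites. There is a random allocation $a'$ such that every STA in $U$ is idle, only sites within distance $1$ of $U$ are changed, and
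\[
\E\,\Th_s(a')\ge\Th_s(a)\qquad\text{for every }s\notin U.
\]
\end{lemma}
\emph{Proof:} For each channel $c$, draw $I_c$ from \eqref{Gibbs} under $a$. Remove channel $c$ from all STAs of the sites that lie in $U$ or have a $G_c$-neighbor in $I_c\cap U$. The result $a'$ is feasible because $\mathcal{L}$ is closed under subsets. Given $I_c\cap U$, the distribution of $I_c\setminus U$ is exactly \eqref{Gibbs} under $a'$. Hence, for $s\notin U$,
\[
\E\,\Th_s(a')=\sum_c\E\big[r_{s,c}(I_c\setminus U)\one\{s\in I_c\}\big].
\]
This is at least $\Th_s(a)$ by \eqref{Rate}. \done

The proof uses the standard Markov property of the hard-core model. Its consequence here is that every boundary condition is itself a feasible allocation. The algorithm never needs to sample $I_c$, since it optimizes over the allocations of each cell.

\subsection{The Corridor-BAI Algorithm}
Set $\gamma=\epsilon/20$. The sum of $\phi_{su}$ over the sites $u$ farther than $g$ from $s$ is $O(g^{d-\alpha})$. Choose a constant integer $g\ge1$ that makes this sum at most $\gamma$, and let $\ell=\lceil d(g+2)/\gamma\rceil$.

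For a shift $\tau\in\{0,\ldots,\ell-1\}^d$ and $z\in\mathbb{Z}^d$, define a \emph{cell} and its \emph{core} as
\[
\tau+\ell z+[0,\ell-g)^d\quad\text{and}\quad\tau+\ell z+[1,\ell-g-1)^d.
\]
The sites outside all cells form the \emph{corridor} $U_\tau$. A cell has at most $K=D\ell^d$ sites, and every core site is farther than $1$ from $U_\tau$. For a uniform shift, each site lies in a core with probability $(1-(g+2)/\ell)^d\ge1-\gamma$.

A \emph{$\tau$-allocation} leaves the corridor idle. It is a tuple $(b_1,\ldots,b_J)$ of local allocations, one for each of the $J\le S$ nonempty cells. For a site $s$ in cell $j$, let $f_s(b)$ be its throughput when cell $j$ uses $b$ and all other STAs are idle. Let $F_j(b)$ be the sum of $f_s(b)$ over the cell. Sites in different cells are farther than $g\ge1$ apart, so the cells are independent under \eqref{Gibbs}. By \eqref{Rate}, every $\tau$-allocation $a$ satisfies
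\begin{equation}\label{Sand}
(1-\gamma)f_s(b_j)\le\Th_s(a)\le f_s(b_j).
\end{equation}

The next lemma provides a short list of arms for each cell.

\begin{lemma}\label{LemList}
From the site sizes alone, one can compute in polynomial time a list $\mathcal{A}_j$ of $O((1+\log m)^{CK})$ local allocations with the following property. For every local allocation $b$, some $b'\in\mathcal{A}_j$ has $f_s(b')\ge(1-\gamma)f_s(b)$ at all sites of the cell. The same holds if both $b$ and the list are restricted to have no idle core STA.

Under full MLO and without this restriction, a list of at most $2^{CK}$ local allocations contains a maximizer of $F_j$.
\end{lemma}
\emph{Proof:} Let $\omega=1+\gamma/(2K)$. Call two local allocations equivalent if, for each $(s,c)$, their counts $x_{s,c}$ are both zero or have the same value of $\lfloor\log_\omega x_{s,c}\rfloor$. The weights of a state then differ by a factor of at most $\omega^K$. Its probabilities differ by a factor of at most $\omega^{2K}\le e^\gamma$. It suffices to keep one admissible representative of each class. Representatives can be found site by site, since a site has at most $(m+1)^{2^C}$ allocations up to permutation of its STAs.

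Under full MLO, the counts $x_{s,c}\in\{0,\ldots,m_s\}$ can be chosen independently. As a function of one count, $F_j$ is a ratio of affine functions with positive denominator, so it is monotone. Some maximizer therefore has $x_{s,c}\in\{0,m_s\}$ for all $s$ and $c$. \done

Let $Q$ bound the lengths of the lists. Algorithm~\ref{Alg} uses
\begin{equation}\label{Horizon}
T=\Big\lceil\kappa\gamma^{-2}Q^2S\Big(S\log(2Q)+\log\frac{4C\ell^d}{\delta}\Big)\Big\rceil,
\end{equation}
where $\kappa$ is a sufficiently large absolute constant. Its scores are the usual importance-weighted estimates, so each measurement contributes to every cell.

\begin{algorithm}[t]
\caption{Corridor-BAI}\label{Alg}
\begin{algorithmic}[1]
\For{each shift $\tau$}
\State Build the lists $\mathcal{A}_1,\ldots,\mathcal{A}_J$
\For{$t=1,\ldots,T$}
\State Draw $b_{j,t}\in\mathcal{A}_j$ uniformly and independently
\State Play $(b_{1,t},\ldots,b_{J,t})$ and observe $Y_t$
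\EndFor
\State $\hat\mu_j(b)\gets\frac1T\sum_tY_t\,(|\mathcal{A}_j|\one\{b_{j,t}=b\}-1)$
\State Let $\hat a_\tau$ use a maximizer of $\hat\mu_j$ in each cell $j$
\EndFor
\State Play each candidate $\hat a_\tau$ for $T$ further slots
\State Return the candidate with the largest mean reward
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\begin{theorem}\label{ThmIdle}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, Corridor-BAI returns an allocation with throughput at least $(1-\epsilon)\OPT$. It runs in time polynomial in $N$ and $\log(1/\delta)$. Under full MLO it uses
\begin{equation}\label{Samples}
O\big(S\,(S+\log(1/\delta))\big)
\end{equation}
slots. For other families $\mathcal{L}$, this bound is multiplied by a polynomial in $\log m$. For a known network, the ratio $1-\epsilon$ is achievable in deterministic polynomial time.

Conversely, for $\epsilon=\delta=1/20$ and even $S$, no algorithm limited to $S^2/16$ slots has this guarantee on all networks.
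\end{theorem}
\emph{Proof:} See Appendix~\ref{AppIdle}. \done

\textbf{Remark:} The bound \eqref{Samples} does not depend on the access intensities, the rates, or the number of STAs per site.

Lemma~\ref{LemOff} protects each site separately, so it also applies to fairness objectives. Let $\Lambda$ be the set of nonnegative vectors that are dominated by a convex combination of the vectors $(\Th_s(a))_s$. This is the throughput region under time sharing.

\begin{theorem}\label{ThmFair}
For a known network, one can construct in polynomial time a linear system whose solution set projects onto a set $\Lambda'$ with $(1-\epsilon)\Lambda\subseteq\Lambda'\subseteq\Lambda$. Each solution gives an explicit time-sharing policy.
\end{theorem}
\emph{Proof:} See Appendix~\ref{AppFair}. \done

\textbf{Remark:} Randomly permuting the STAs of a site divides its throughput equally among them. Convex optimization over $\Lambda'$ therefore gives approximation schemes for the minimum and the geometric mean of the STA throughputs.

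\section{The Approximation Threshold}\label{SecThr}
We now require every STA to keep a link, and assume $C\ge2$.

\subsection{Achievability}
A covering allocation can imitate idleness by reserving one channel for the STAs that would otherwise be idle.

\begin{theorem}\label{ThmCover}
The following hold.
\begin{enumerate}
\item For a known network, a covering allocation with throughput at least $(1-1/C-\epsilon)\OPT$ can be computed in deterministic polynomial time.
\item Under full MLO, such an allocation can be learned in polynomial time with probability $1-\delta$. The learner plays only covering allocations, and \eqref{Samples} bounds the number of slots.
\item An allocation with at most $\epsilon N$ idle STAs and throughput at least $(1-\epsilon)\OPT^+$ can be learned in polynomial time with probability $1-\delta$. The number of slots is \eqref{Samples} times a polynomial in $\log m$.
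\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix~\ref{AppCover}. \done

\subsection{Hardness}
Losing one channel is unavoidable, even against the smaller benchmark $\OPT^+$.

\begin{theorem}\label{ThmHard}
For every $C\ge2$ and $\epsilon\in(0,1/C)$, there is $D=O(C^2/\epsilon)$ such that the following hold for $d=2$ and every family $\mathcal{L}$.
\begin{enumerate}
\item It is NP-hard to find a covering allocation with throughput at least $(1-1/C+\epsilon)\OPT^+$. This holds even if all channels have the same graph and all rates and access intensities equal $1$.
\item If graphs and rates may depend on the channel, no randomized polynomial-time algorithm finds such an allocation with probability $2/3$ on all networks, unless $\mathrm{NP}=\mathrm{RP}$. This holds even if the algorithm knows the network and can query $\Th(a)$ exactly.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix~\ref{AppHard}. \done

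The reduction builds $C$ long chains, ideally one per channel. The active site at each stage of a chain has a level, and the level cannot increase from one stage to the next. Only level $0$ permits high throughput. A chain that starts at level $0$ stays there, but after an interruption it spends only a small fraction of its stages at that level. To restore the chain, the coordinator must remove sites of positive level from its channel. In a covering allocation these sites appear on another channel and interrupt the chain there. The loss can thus be moved between channels but cannot be removed. Avoiding the first interruption requires solving a satisfiability instance.

\textbf{Remark:} Assuming $\mathrm{P}\ne\mathrm{NP}$, Theorems~\ref{ThmCover} and~\ref{ThmHard} give the threshold $1-1/C$ for covering allocations. This includes classical single-link channel assignment. For the seven configurations of \cite{lian}, no polynomial-time search or initialization can guarantee a constant ratio above $2/3$ unless $\mathrm{NP}=\mathrm{RP}$.

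\section{Conclusions and Discussions}\label{SecCon}
This paper determined the approximability of ICN channel allocation in geometric networks. With three bands, the threshold is $2/3$ for seven configurations per STA and $1$ for eight. In both cases, ratios arbitrarily close to the threshold can be learned from $O(S^2)$ aggregate measurements.

Several limitations remain. First, the constants in Corridor-BAI are exponential in a power of $1/\epsilon$, and we make no claim about its performance on small networks. Second, the hard instances use polynomially large sites, and their graphs are not unit disk graphs. The covering threshold remains open when site sizes and intensities are both bounded. Third, we assume bounded site density, fixed sensing graphs, and stationary measurements. Finally, the non-simultaneous mode of MLO couples the channels and is not covered by \eqref{Gibbs}.

\appendices
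\section{Proof of Theorem~\ref{ThmIdle}}\label{AppIdle}
\subsection{Upper Bound}
Let $\OPT_\tau$ be the largest throughput of a $\tau$-allocation. Applying Lemma~\ref{LemOff} to an optimal allocation $a^*$ gives
\begin{equation}\label{Shift}
\OPT_\tau\ge\sum_{s\notin U_\tau}\Th_s(a^*).
\end{equation}
By averaging, some shift has $\OPT_\tau\ge(1-\gamma)\OPT$.

Fix a shift, and let $\mathcal{A}=\prod_j\mathcal{A}_j$. For $a=(b_j)_j$, write $F(a)=\sum_jF_j(b_j)$, and let $F^*=\max_{a\in\mathcal{A}}F(a)$. Lemma~\ref{LemList} and \eqref{Sand} give
\begin{equation}\label{Fstar}
F^*\ge(1-\gamma)\OPT_\tau,\qquad\Th(a)\ge(1-\gamma)F(a).
\end{equation}
For a known network, each $F_j(b)$ is a sum over at most $2^K$ states per channel. Maximizing $F$ over all lists and shifts yields throughput at least $(1-\gamma)^3\OPT$. This proves the deterministic claim.

For the bandit claim, we first control the interference between cells. Let the cells other than $j$ use independent uniform arms. Let $\Delta_j(b)$ be the expected change in network throughput when cell $j$ changes from idle to $b$. Write $\bar f_s$ for the mean of $f_s$ over the list of its cell. By \eqref{Rate} and \eqref{Sand},
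\[
(1-\gamma)F_j(b)-\sum_{s\notin j}\bar f_s\sum_{u\in j}\phi_{su}\le\Delta_j(b)\le F_j(b),
\]
where $s$ ranges over the sites of the other cells. The double sums, added over $j$, are at most $\gamma\sum_s\bar f_s\le\gamma F^*$. Hence $\Delta(a)=\sum_j\Delta_j(b_j)$ satisfies
\begin{equation}\label{Delta}
\Delta(a)\le F(a),\qquad\max_{a\in\mathcal{A}}\Delta(a)\ge(1-2\gamma)F^*.
\end{equation}

Next, we control the sampling error. We have
\[
\E\hat\mu_j(b)=\E[Y_t\mid b_{j,t}=b]-\E Y_t.
\]
Thus the mean of $\hat\mu(a)=\sum_j\hat\mu_j(b_j)$ equals $\Delta(a)$ plus a constant that does not depend on $a$. Moreover, $\hat\mu(a)$ is the average of the independent, identically distributed variables $Y_tV_t$, where
\[
V_t=\sum_j\big(|\mathcal{A}_j|\one\{b_{j,t}=b_j\}-1\big).
\]
By Hoeffding's lemma, $V_t$ has sub-Gaussian norm at most an absolute constant times $Q\sqrt S$. The norm of $Y_t$ is at most an absolute constant times $\OPT$.

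We use two standard facts \cite[Sections 2.7--2.8]{vershynin}. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms, even for dependent factors. An average of $T$ independent variables of sub-exponential norm at most $W$ deviates from its mean by more than $u\le W$ with probability at most $2e^{-c_0Tu^2/W^2}$. Therefore
\[
\mathbb{P}\big(|\hat\mu(a)-\E\hat\mu(a)|>\gamma\OPT\big)\le2e^{-c_1T\gamma^2/(Q^2S)},
\]
where $c_0,c_1>0$ are absolute constants.

By \eqref{Horizon} and a union bound over at most $Q^S$ arms, all these errors are at most $\gamma\OPT$, except with probability $\delta/(2C\ell^d)$. Since $\hat a_\tau$ maximizes $\hat\mu$, \eqref{Delta} then gives $F(\hat a_\tau)\ge(1-2\gamma)F^*-2\gamma\OPT$. With \eqref{Fstar}, we obtain
\begin{equation}\label{Cand}
\Th(\hat a_\tau)\ge\OPT_\tau-6\gamma\OPT.
\end{equation}
The final comparison estimates all candidates within $\gamma\OPT$, except with probability $\delta/2$. It then loses at most $2\gamma\OPT$. With probability at least $1-\delta$, the output has throughput at least $(1-9\gamma)\OPT$. The algorithm uses $2\ell^dT$ slots, so Lemma~\ref{LemList} gives the stated bounds.

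\subsection{Lower Bound}
We use Assouad's method \cite{tsybakov}. Place $S$ single-STA sites at consecutive integer points of a line, and join them into $S/2$ disjoint adjacent pairs. All intensities equal $1$. In each pair, a hidden uniform bit selects one STA to have rate $1$ on channel $1$. All other rates are zero. Then $\OPT=S/4$. Let the noise be Gaussian with variance $\OPT^2$.

Call a pair correct if only its selected STA uses channel $1$. A correct pair yields $1/2$, and any other pair yields at most $1/3$.

Flipping one bit changes the mean of any observation by at most $1/2$. The Kullback--Leibler divergence is therefore at most $2/S^2$ per slot. After $S^2/16$ adaptive slots, the chain rule and Pinsker's inequality bound the total variation distance by $1/4$. Each pair of the output is thus correct with probability at most $5/8$. The expected throughput is at most
\[
\frac S2\Big(\frac58\cdot\frac12+\frac38\cdot\frac13\Big)=\frac78\OPT<\Big(\frac{19}{20}\Big)^2\OPT.
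\]
This contradicts the guarantee with $\epsilon=\delta=1/20$. \done

\section{Proof of Theorem~\ref{ThmFair}}\label{AppFair}
Use the lists from the first part of Lemma~\ref{LemList}. For each shift $\tau$ and cell $j$, introduce a probability vector $\pi_{\tau,j}$ on the list of that cell. Let $\Lambda'$ consist of the vectors $y\ge0$ for which some choice of these vectors satisfies
\[
y_s\le\frac{1-\gamma}{\ell^d}\sum_{\tau:\,s\notin U_\tau}\ \sum_b\pi_{\tau,j(\tau,s)}(b)f_s(b)\quad\text{for all }s,
\]
where $j(\tau,s)$ is the cell containing $s$. This is a linear system of polynomial size.

Choose $\tau$ uniformly, and let each cell draw its arm from $\pi_{\tau,j}$. By \eqref{Sand}, this policy achieves $y$. Hence $\Lambda'\subseteq\Lambda$.

Conversely, let a random allocation $a$ achieve $y\in\Lambda$. For each $\tau$, apply Lemma~\ref{LemOff} with $U=U_\tau$, and replace each local allocation by its representative from Lemma~\ref{LemList}. Let $\pi_{\tau,j}$ be the distribution of the result in cell $j$. By \eqref{Sand}, each inner sum above is at least $(1-\gamma)y_s$. Each site avoids the corridor for at least a $1-\gamma$ fraction of the shifts. Thus $(1-\gamma)^3y\in\Lambda'$, and so $(1-\epsilon)y\in\Lambda'$. \done

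\section{Proof of Theorem~\ref{ThmCover}}\label{AppCover}
Let $\OPT_{-c}$ be the optimum when channel $c$ is unavailable and idle STAs are allowed. Dropping the least productive channel of an optimal allocation shows that
\[
\max_c\OPT_{-c}\ge(1-1/C)\OPT.
\]
Giving every idle STA the configuration $\{c\}$ does not affect the other channels. In particular, $\OPT^+\ge(1-1/C)\OPT\ge\OPT/2$.

For part 1, run the deterministic algorithm of Appendix~\ref{AppIdle} without channel $c$, for each $c$. Keep the result with the largest value of $F$, and move its idle STAs to the omitted channel. The throughput is at least $(1-\gamma)^3(1-1/C)\OPT$.

For part 2, do the following for each $c$. Keep every STA on channel $c$, and run the exploration of Corridor-BAI on the other channels. Every allocation played is covering. Channel $c$ adds a nonnegative constant to all mean rewards, which remain at most $\OPT$. The proof of \eqref{Cand} therefore applies to the other channels. A final comparison of all $C\ell^d$ candidates gives throughput at least $\max_c\OPT_{-c}-9\gamma\OPT$.

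For part 3, use the lists with no idle core STA. Use only the shifts for which at most $\epsilon N$ STAs lie outside the cores. By Markov's inequality, at most a fraction $\gamma/\epsilon=1/20$ of the shifts is discarded.

Let $a^*$ be an optimal covering allocation. Lemma~\ref{LemOff} does not change the cores, so \eqref{Shift} holds for the restricted $\tau$-allocations. By Markov's inequality again, its right side is at least $(1-2\gamma)\OPT^+$ for at least half of all shifts. One of these shifts is retained. The output therefore has throughput at least
\[
(1-2\gamma)\OPT^+-8\gamma\OPT\ge(1-18\gamma)\OPT^+,
\]
which proves the claim. \done

\section{Proof of Theorem~\ref{ThmHard}}\label{AppHard}
We reduce from satisfiability. The symbols introduced here are local to this appendix.

\subsection{A Labeling Problem on a Grid}
Take a formula in conjunctive normal form with at least two variables. Form a grid with one row per clause and one column per variable. A \emph{label} of a grid point is a pair of bits. The first is the value of the column's variable. The second is a flag stating whether the row's clause is satisfied by the variables up to that column.

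In the first column, allow only labels with the correct flag. In the last column, allow only labels with flag $1$. For vertical neighbors, forbid label pairs with different values. For horizontal neighbors, forbid pairs in which the flag is updated incorrectly. Labelings without a forbidden pair correspond exactly to satisfying assignments.

Number the grid points $1,\ldots,n_0$ along a path that traverses the rows in alternating directions. Neighboring grid points have numbers of opposite parity. Extend the path outside the grid by a point $0$ at its start and by points $n_0+1,\ldots,n$ at its end, where $n=n_0^2$. We call these points \emph{stages} and place them on a lattice of spacing $1/3$. We may assume that $n_0$ is large.

\subsection{The Network}
Define the constants
\[
k=\lceil4/\epsilon\rceil,\qquad B=5C+64,\qquad H=\lceil4B/\epsilon\rceil,
\]
and the sizes
\begin{align*}
L&=(n+1)^{k+2}, & P&=L(1+L^2)^{7C(H+4)},\\
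M_0&=CLP, & M&=(1+L)^HM_0.
\end{align*}
All of these sizes are polynomial in $n$.

There are $C$ \emph{lines}. For each stage $i$ and line $b$, the \emph{group} $(i,b)$ consists of the following sites, located at stage $i$.
\begin{itemize}
\item \emph{Levels} $v_0,\ldots,v_k$. Level $v_0$ has $M_0$ STAs, and the others have $M$ each. At stage $0$, only $v_0$ exists.
\item One \emph{breaker}, with $LM$ STAs.
\item $H$ \emph{payloads}, with $L$ STAs each.
\item \emph{Locks}, with $L^2$ STAs each. For $1\le i\le n_0$, the \emph{home group} of stage $i$ is $(i,1)$ if $i$ is odd and $(i,2)$ if $i$ is even. A home group has one lock for each allowed label. Every other group has one lock.
\end{itemize}
Levels and breakers are \emph{heavy}, while payloads and locks are \emph{light}. In addition, each forbidden pair has a \emph{choice site} with $M$ STAs. If the pair consists of label $\sigma$ at an odd stage $i$ and label $\sigma'$ at an even stage $i'$, this site is located at stage $i$.

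All channels have the same graph, with the following edges.
\begin{enumerate}
\item[E1.] The heavy sites of a group are pairwise adjacent.
\item[E2.] Level $v_h$ of $(i,b)$ is adjacent to level $v_{h'}$ of $(i+1,b)$ when $h'>h$.
\item[E3.] Within a group, each payload is adjacent to every heavy site except $v_0$, and each lock is adjacent to the breaker.
\item[E4.] For $b\ne b'$ and $|i-i'|\le3$, every light site of $(i,b)$ is adjacent to every heavy site of $(i',b')$. Payloads of different lines at the same stage are also adjacent.
\item[E5.] The choice site above is adjacent to lock $\sigma$ of $(i,1)$, to lock $\sigma'$ of $(i',2)$, and to the lock of $(i,b)$ for every $b\ge3$.
\end{enumerate}
All rates and intensities equal $1$, and all edges have length at most $1$. A half-open unit square contains at most nine stages, and a stage has at most $64$ choice sites. We can therefore take $D=9(C(k+H+6)+64)=O(C^2/\epsilon)$.

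On one channel, a stage has at most $H$ active payloads and at most $B$ other active sites. Let $Z_{i,c}$ be the probability that some payload of stage $i$ is active on channel $c$. Then
\begin{equation}\label{Payload}
\Th(a)\le H\sum_{i,c}Z_{i,c}+BC(n+1).
\end{equation}

\subsection{Satisfiable Formulas}
Fix a labeling without a forbidden pair. Put all STAs of line $b$ on channel $b$ only. Put a choice site on channel $1$ if the label of its odd stage differs from $\sigma$, and on channel $2$ otherwise. This covering allocation uses only singletons, so it is feasible for every $\mathcal{L}$.

On channel $b$, each group of line $b$ has a lock with no choice neighbor on that channel. In a home group, this is the lock of the chosen label. Each choice site on channel $b$ has exactly one neighbor on that channel.

Fix the heavy states, and sum the weights over the light and choice sites. A lock whose choice neighbors have partition function $W$ contributes $W+L^2$ if its breaker is inactive, and $W$ otherwise. Divide by the product of all the factors $W+L^2$. In each group, the resulting weights are as follows.
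\begin{itemize}
\item Every level has weight $M$. For $v_0$, this uses $M_0(1+L)^H=M$.
\item The breaker has weight at most $LM/(1+L^2)\le M/L$.
\item The state with no active heavy site has weight $(1+L)^H\le M/L$.
\end{itemize}

Divide the weights in each group by $M$. By E2 and the definition of stage $0$, the only state with an active level at every stage has $v_0$ active throughout. Its weight is $1$.

Now consider the states in which exactly $j\ge1$ stages have no active level. The run of levels after each such stage is nonincreasing, so it has at most $(n+1)^k$ possibilities. These states have total weight at most
\[
\big((n+1)\cdot(2/L)\cdot(n+1)^k\big)^j=\big(2/(n+1)\big)^j.
\]
Hence $v_0$ is active throughout with probability $1-O(1/n)$. Given this event, each payload is active with probability $L/(1+L)$. It follows that
\begin{equation}\label{Yes}
\OPT^+\ge(1-o(1))\,CHn.
\end{equation}

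\subsection{Arbitrary Covering Allocations}
Fix any covering allocation. Call a site $s$ \emph{present} on channel $c$ if $x_{s,c}\ge P$. Every heavy or choice site has at least $CLP$ STAs, so it is present on some channel. If it is present only on $c$, then at least a $1-1/L$ fraction of its STAs use $c$. These two facts are our only uses of the covering constraint.

\begin{lemma}\label{LemPresent}
Let a heavy or choice site $s$ be present on channel $c$. With probability at least $1-1/L$, either $s$ or a heavy neighbor of $s$ is active on $c$.
\end{lemma}
\emph{Proof:} In any other state, all active neighbors of $s$ are light. Remove them and activate $s$. Site $s$ has at most $7C(H+4)$ light neighbors, each of weight at most $L^2$. The preimages of a state therefore have total weight at most $(1+L^2)^{7C(H+4)}/P=1/L$ times its weight. \done

Call a stage $i\ge1$ \emph{irregular} if, among the heavy sites of stages $i-1$ and $i$, two sites of different lines are present on the same channel. Such a channel is a \emph{witness}. Otherwise, call the stage \emph{regular}.

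There are $C$ lines and $C$ channels, so a regular stage defines a bijection between them. All heavy sites of a line at stages $i-1$ and $i$ are present only on the corresponding channel. We say that this channel \emph{carries} the line. Consecutive regular stages define the same bijection.

\begin{lemma}\label{LemIrr}
Let $c$ be a witness for an irregular stage $i$. With probability at least $1-2/L$, no light site of stage $i$ or $i+1$ is active on $c$.
\end{lemma}
\emph{Proof:} The heavy neighbors of a heavy site belong to the same line and lie within one stage of it. By Lemma~\ref{LemPresent}, with probability at least $1-2/L$, two different lines have active heavy sites in stages $i-2,\ldots,i+1$. By E4, these sites block all light sites of stages $i$ and $i+1$. \done

\begin{lemma}\label{LemBreak}
Let stage $i$ be regular, and let $c$ carry line $b$. Let $\eta$ be the probability that some lock of $(i,b)$ is active on $c$. The breaker of $(i,b)$ is inactive on $c$ with probability at most $\eta+(2k+3)/L$.
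\end{lemma}
\emph{Proof:} Lemma~\ref{LemPresent}, applied to the breaker, shows that the group has an active heavy site except with probability $1/L$.

Consider a state in which the group has an active level and no active lock. Replace that level and the group's active payloads by the breaker. The new state is independent, because every neighbor of the breaker outside the group is also a neighbor of the removed level. The removed sites have total weight at most $(k+1)M$ over all possibilities, while the breaker has weight at least $LM/2$. Such states therefore have probability at most $2(k+1)/L$. \done

The next lemma shows that one active breaker suppresses the payloads for as long as the stages remain regular.

\begin{lemma}\label{LemRun}
Let stages $i,\ldots,i'$ be regular, and let $c$ carry line $b$. With $\eta$ as in Lemma~\ref{LemBreak},
\[
\frac1{i'-i+1}\sum_{t=i}^{i'}Z_{t,c}\le\frac2{k+1}+\eta+\frac{2k+4}L.
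\]
\end{lemma}
\emph{Proof:} A payload of stage $t$ can be active only if $v_0$ of $(t,b)$ is active or that group has no active heavy site. The second event has probability at most $1/L$. By Lemma~\ref{LemBreak}, it suffices to show that, given that the breaker of $(i,b)$ is active, the expected fraction of stages at level $0$ is at most $2/(k+1)$.

Let $R$ be the set of stages in $[i,i']$ at which line $b$ has an active level. Condition on $R$ and on all sites other than the levels and payloads of the groups $(t,b)$ with $t\in R$. Since the breaker is active, $i\notin R$. The maximal runs of consecutive stages in $R$ are conditionally independent. None of them is preceded by an active level of line $b$.

Consider a run of length $\lambda$. If the run ends at $i'$ and is followed by an active positive level of line $b$, it contains no zero. Otherwise, its possible level sequences are exactly
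\[
k\ge h_1\ge\cdots\ge h_\lambda\ge0.
\]
Each positive level has weight between $(1-1/L)M$ and $M$. After summing over payloads, level $0$ has weight at most $M$ at each stage.

Let $z$ be the number of zeros in a sequence $h$. They occupy the last $z$ stages of the run. Since $(1-1/L)^n\ge1/2$, the weight of $h$ has the form $M^\lambda\chi(h)\psi(z)$, where $1/2\le\chi\le1$ and $\psi$ is nonincreasing with $\psi(0)=1$.

Write $\E_0$ for expectation under the uniform distribution on these sequences. A sequence is determined by the multiplicities of its $k+1$ values, and these multiplicities are exchangeable. Hence $\E_0z=\lambda/(k+1)$. Since $\psi$ is nonincreasing, $z$ and $\psi(z)$ have nonpositive covariance. The conditional mean of $z$ is therefore
\[
\frac{\E_0[z\chi\psi]}{\E_0[\chi\psi]}\le\frac{2\,\E_0[z\psi]}{\E_0[\psi]}\le\frac{2\lambda}{k+1}.
\]
Summing over the runs proves the lemma. \done

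\subsection{Decoding an Assignment}
Suppose that stages $1,\ldots,n_0$ are regular. Rename the channels so that channel $b$ carries line $b$ there. Call a lock of $(i,b)$ \emph{free} if none of its choice neighbors is present on channel $b$.

If every group with $1\le i\le n_0$ has a free lock, label each grid point by a free lock of its home group. This labeling has no forbidden pair, since by E5 the choice site of such a pair would be present on no channel. We thus obtain a satisfying assignment in polynomial time.

If this procedure fails, one of two cases occurs.
\begin{itemize}
\item Some stage $i_0\le n_0$ is irregular.
\item Stages $1,\ldots,n_0$ are regular, but some group $(i_0,b)$ with $1\le i_0\le n_0$ has no free lock. Choice sites have no heavy neighbors. By Lemma~\ref{LemPresent}, all locks of this group are inactive on channel $b$, except with probability $4/L$.
\end{itemize}

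In either case, divide stages $i_0,\ldots,n$ into single irregular stages and maximal intervals of regular stages. At an irregular stage $i$, a witness $c$ has $Z_{i,c}\le2/L$ by Lemma~\ref{LemIrr}. Each regular interval begins immediately after an irregular stage, or at $i_0$ in the second case. By Lemma~\ref{LemIrr} or the second case, Lemma~\ref{LemRun} applies to this interval on some channel with $\eta\le4/L$.

Every piece therefore has a channel on which $Z$ averages at most $2/(k+1)+O(1/L)$. Bounding all other terms by $1$ gives
\[
\sum_{i,c}Z_{i,c}\le(C-1)n+\frac{2n}{k+1}+O(n_0).
\]
By \eqref{Payload} and the choices of $k$ and $H$,
\begin{equation}\label{No}
\Th(a)\le\Big(1-\frac1C+\frac\epsilon2+o(1)\Big)CHn.
\end{equation}

Compare \eqref{Yes} with \eqref{No}. For a large satisfiable formula, every covering allocation with throughput at least $(1-1/C+\epsilon)\OPT^+$ decodes to a satisfying assignment. An unsatisfiable formula never yields one. This proves part 1.

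\subsection{Exact Throughput Feedback}
For part 2, make two changes to the network. In $G_c$, keep only those edges of E5 that lead to line $c$. Also, give the payloads of line $b$ rate zero on every channel $c\ne b$.

The proofs of \eqref{Yes} and of Lemmas~\ref{LemPresent}--\ref{LemRun} are unchanged. The decoding argument is also unchanged if some stage up to $n_0$ is irregular, or if channel $b$ carries line $b$ on these stages for every $b$.

In the remaining case, some channel $c$ carries a line $b\ne c$ throughout the first maximal regular interval. At each stage of that interval, Lemma~\ref{LemPresent} applied to the breaker shows that line $b$ has an active heavy site, except with probability $1/L$. This site blocks the payloads of line $c$, and the other payloads have rate zero on $c$. The later stages split into pieces as before, starting at an irregular stage. Thus \eqref{No} holds in this case too.

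In the modified network, each choice site is a leaf of each $G_c$. Every other edge joins stages whose numbers differ by at most three, and each stage has a bounded number of sites. After summing out the leaves, dynamic programming along the stages computes the partition functions and all activity probabilities exactly in polynomial time. Every query to $\Th$ can therefore be simulated. Running the algorithm and decoding its output decides satisfiability in randomized polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. \done

\end{document}
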